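\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Exact optimal rates for distributed optimization\\ over time-varying networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact communication complexity of smooth strongly convex decentralized optimization in the standard span model. For every sequence of graphs, all local constants $(L_i,\mu_i)$ and every number of rounds, the smallest worst-case squared error equals the value of an explicit semidefinite program. Primal solutions give hard functions, and dual solutions give methods that match them. We also find the optimal linear rate in closed form on every tree. It is $e^{-\omega}$ per round, where $\min_p\sum_i(L_i-\mu_i)\sinh^2(\omega\dist(p,i))=\sum_i\mu_i$. Thus the smoothness constant of each node is weighted by its squared distance to a center, and the global condition number can overestimate the complexity by a factor of the order of the diameter.
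\end{abstract}

\section{Introduction}

Consider $n$ agents that jointly solve
\begin{align}\label{eq:problem}
f(x)=\frac1n\sum_{i=1}^n f_i(x)\to\min_{x\in\R^d}.
\end{align}
Agent $i$ has oracle access to $f_i$, which is $L_i$-smooth and $\mu_i$-strongly convex. In round $t$ the agents exchange messages along the edges of a graph $\mathcal G^t$. Rogozin, Lukoshkin, Gasnikov, Kovalev and Shulgin \cite{rogozin} showed that $O(\chi\sqrt{\kappa_g}\log^2(1/\eps))$ rounds suffice. Here $\chi$ is the mixing time of the graph sequence and
\begin{align*}
\kappa_g=\frac{L_1+\dots+L_n}{\mu_1+\dots+\mu_n}
\end{align*}
is the global condition number. It may be far smaller than the local one, $\kappa_l=\max_i L_i/\min_i\mu_i$.

Bounds of this type reduce the network to one number and the functions to another. They cannot tell whether the badly conditioned functions are close together or far apart, and the accompanying lower bounds hold only on specially built networks. We ask for the best possible error after $T$ rounds on a \emph{given} graph sequence with \emph{given} constants $(L_i,\mu_i)$.

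Our approach is to describe the run of a method by the increments of its local gradients,
\begin{align*}
u_{i,t}=\nabla h_i(y_{i,t})-\nabla h_i(y_{i,t-1}),\qquad h_i=f_i-\frac{\mu_i}{2}\norm{\cdot}^2,
\end{align*}
where $y_{i,t}$ is the point of agent $i$ after $t$ rounds. An adversary would like the next increment of each agent to be orthogonal to everything this agent has heard so far. This requirement is linear in the Gram matrix of the increments, and so are the relevant consequences of convexity. We obtain a semidefinite program. Its Lagrange multipliers serve as step sizes of a method. The main observation is that the program loses nothing: each of its feasible points comes from actual functions that are hard for all methods at once.

We write $\ip{\cdot,\cdot}$ for the inner product, $\norm{\cdot}$ for the Euclidean or operator norm, and $\Pi_K$ for the projection onto a convex set $K$. The solution of \eqref{eq:problem} is $x^*$, and the starting point is $0$.

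\subsection{Related work}

On fixed graphs whose gossip matrix has condition number $\chi$, the worst-case number of rounds is $\Theta(\sqrt{\chi\kappa_l}\log(1/\eps))$ \cite{scaman}. The lower bound splits a quadratic between two groups of nodes, as in \cite{arjevani}. On time-varying graphs the answer is $\Theta(\chi\sqrt{\kappa_l}\log(1/\eps))$ \cite{kovalev,lilin}. Slow variation permits intermediate rates \cite{wave}.

Global constants enter the upper bounds of \cite{rogozin,mudag} at the price of logarithmic factors, and some such factor is necessary \cite{kkry,yarmoshik}. The paper \cite{chen} shows that step sizes fitted to the individual $L_i$ can help in a server-based setting. For a server and identical constants, Peaceman--Rachford splitting contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per iteration \cite{giselsson,fedsplit}.

Exact complexities are known for a single machine \cite{drori,dt22,item} and for composite problems \cite{optista}. They rest on performance estimation \cite{pep,thg}. We borrow two ideas from this literature. Multipliers of orthogonality constraints are turned into step sizes in \cite{dt20}. Hard functions are built by interpolating finitely many gradients in \cite{drori,dt22,spgm}. In these works the oracle calls are totally ordered, whereas in a network they are only partially ordered. Semidefinite programs have also been used to analyze and tune particular decentralized methods \cite{svl,colla}. We know of no earlier result that identifies the optimum over all span methods on a general network.

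\subsection{Summary of contributions}

Theorem \ref{th:main} gives the minimax error on every time-varying network, directed or not, for all constants $(L_i,\mu_i)$ and every $T$. The upper and lower bounds coincide, with no constant or logarithmic gap. Theorem \ref{th:grad} also counts gradient evaluations. It covers an arbitrary schedule of evaluations and messages, up to a factor of two in each $L_i-\mu_i$.

We then extract explicit rates from the program. Theorem \ref{th:tree} bounds the rate on time-varying networks in terms of the delays of individual nodes, and gives the exact rate on trees. Theorem \ref{th:graph} locates the leading term on every fixed graph within a factor $O(\sqrt{\log n})$. For equal constants it gives this term exactly on grids and hypercubes.

We use the model of the lower bounds in \cite{scaman,kovalev,yarmoshik}, in which a message may contain any number of vectors. Our methods use this freedom, while gossip methods do not need it. The method of Theorem \ref{th:main} is computed from the graph sequence in advance. The method of Theorem \ref{th:tree} needs only bounds on the delays.

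\section{Semidefinite framework}

\subsection{Preliminaries}

\begin{assumption}\label{as:f}
There are $n\ge2$ nodes. Each $f_i$ is $\mu_i$-strongly convex and $L_i$-smooth, where $0\le\mu_i<L_i$, and $m:=\sum_i\mu_i>0$.
\end{assumption}

Put $\ell_i=L_i-\mu_i$. Then $h_i=f_i-\frac{\mu_i}2\norm{\cdot}^2$ is convex and $\ell_i$-smooth, $\sum_i\ell_i=(\kappa_g-1)m$, and $x^*$ is characterized by
\begin{align}\label{eq:opt}
\sum_i\nabla h_i(x^*)=-mx^*.
\end{align}

An \emph{event} $a=(i,t)$, $0\le t\le T$, stands for the work of node $i$ after $t$ rounds. We put $a^+=(i,t+1)$. Write $(j,s)\preceq(i,t)$ if a message held by $j$ after round $s$ can be at $i$ after round $t$. We use only that $\preceq$ is a partial order with
\begin{align}\label{eq:order}
(i,s)\preceq(i,t)\iff s\le t,\qquad\qquad (j,s)\preceq(i,t),\ j\ne i\ \Longrightarrow\ s<t.
\end{align}
Any such order is called a \emph{network}. This includes sequences of directed or disconnected graphs, and links with latencies.

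A \emph{span method} keeps a subspace $M_a\subseteq\R^d$ at each event $a=(i,t)$. It starts from the sum of the spaces $M_b$, $b\prec a$, which is $\{0\}$ if there are none. Then, finitely many times, it picks $y$ in the current space and adds $\nabla f_i(y)$ to it. Node $1$ outputs a point $\hat x\in M_{1,T}$. The \emph{minimax error} $\cE_T$ is the infimum of all $\eps$ for which some span method guarantees
\begin{align*}
\norm{\hat x-x^*}\le\eps\norm{x^*}
\end{align*}
for all $d$ and all functions with the given constants.

\subsection{The program and its hard functions}

The unknowns are vectors $w$ and $u_{i,t}$, where $1\le i\le n$ and $0\le t\le T+1$. Abbreviate
\begin{align}\label{eq:xv}
x=-\frac1m\sum_{i=1}^n\sum_{t=0}^{T+1}u_{i,t},\qquad v_{i,t}=\sum_{s=t+1}^{T+1}u_{i,s}.
\end{align}
Let $\Theta_T$ be the supremum of $2\ip{w,x}-\norm w^2$ subject to
\begin{subequations}\label{eq:sdp}
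\begin{align}
\norm x^2&\le1,\label{eq:a}\\
\ip{u_{a^+},u_b}&=0&&\text{for all events }b\preceq a,\label{eq:b}\\
\ip{w,u_b}&=0&&\text{for all events }b\preceq(1,T),\label{eq:c}\\
\norm{v_{i,t}}^2&\le\ell_i\ip{v_{i,t},x}&&\text{for all events }(i,t).\label{eq:d}
\end{align}
\end{subequations}
This is a semidefinite program in a Gram matrix of order $n(T+2)+1$. In particular, the vectors may be taken in any real Hilbert space. Clearly $0\le\Theta_T\le1$.

For a feasible point put $V_a=\spn\{u_b:b\preceq a\}$. By \eqref{eq:b},
\begin{align}\label{eq:split}
u_{i,s}\in V_{i,t}\ \text{ for }s\le t,\qquad u_{i,s}\perp V_{i,t}\ \text{ for }s>t.
\end{align}
By \eqref{eq:c}, every $y\in V_{1,T}$ satisfies
\begin{align}\label{eq:obj}
2\ip{w,x}-\norm w^2=2\ip{w,x-y}-\norm w^2\le\norm{x-y}^2.
\end{align}

\begin{lemma}\label{lem:lower}
For every feasible point of \eqref{eq:sdp} in $\R^d$ there are functions satisfying Assumption \ref{as:f} for which $x^*=x$ and every span method has $M_a\subseteq V_a$ at all events. Consequently $\cE_T^2\ge\Theta_T$.
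\end{lemma}

\begin{proof}
Let $g_{i,t}=\sum_{s\le t}u_{i,s}$, and let $K_i$ be the convex hull of $g_{i,0},\dots,g_{i,T+1}$. Define
\begin{align*}
h_i(y)=\max_{g\in K_i}\Big\{\ip{g,y}-\frac{\norm g^2}{2\ell_i}\Big\},\qquad f_i=h_i+\frac{\mu_i}2\norm\cdot^2.
\end{align*}
The function $h_i$ is convex and $\nabla h_i(y)=\Pi_{K_i}(\ell_iy)$, so it is $\ell_i$-smooth.

First we find the minimizer. By \eqref{eq:split} and \eqref{eq:d}, for $t\le T$,
\begin{align*}
\ip{\ell_ix-g_{i,T+1},\,g_{i,t}-g_{i,T+1}}=-\ell_i\ip{x,v_{i,t}}+\norm{v_{i,t}}^2\le0.
\end{align*}
Hence $\Pi_{K_i}(\ell_ix)=g_{i,T+1}$. These vectors sum to $-mx$, so $x^*=x$ by \eqref{eq:opt}.

Next let $P$ be the orthogonal projection onto $V_{i,t}$. By \eqref{eq:split} we have $Pg_{i,s}=g_{i,\min(s,t)}$, so $PK_i\subseteq K_i$. Take $y\in V_{i,t}$ and $g=\Pi_{K_i}(\ell_iy)$. Then $Pg\in K_i$ and $\norm{Pg-\ell_iy}\le\norm{g-\ell_iy}$, so $g=Pg$ by uniqueness of the nearest point. Thus $\nabla f_i$ maps $V_{i,t}$ into itself, and $M_a\subseteq V_a$ follows by induction along $\preceq$. The last claim follows from \eqref{eq:obj} and \eqref{eq:a}.
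\end{proof}

The lemma also holds for methods that use proximal or dual oracles. Indeed, let $z\in V_{i,t}$ and $c+\mu_i>0$, and minimize $f_i(y)+\frac c2\norm y^2-\ip{z,y}$ over $V_{i,t}$. At the minimizer the gradient lies in both $V_{i,t}$ and $V_{i,t}^\perp$. So the unconstrained minimizer belongs to $V_{i,t}$.

\section{Algorithm and results}

The method is built from the dual of \eqref{eq:sdp}. For an event $a=(i,t)$ let
\begin{align}\label{eq:q}
q_a=\ip{v_a,x}-\frac1{2\ell_i}\Big(\norm{v_a}^2+\sum_{s=t+1}^{T+1}\norm{u_{i,s}}^2\Big).
\end{align}
A \emph{certificate} consists of numbers $\rho$, $\lambda_a\ge0$, $c_{ab}$ for $b\preceq a$, and $\gamma_b$ for $b\preceq(1,T)$, such that
\begin{align}\label{eq:cert}
\Big\|x-\sum_b\gamma_bu_b\Big\|^2+\sum_a\lambda_aq_a-\sum_a\Big\langle u_{a^+},\sum_{b\preceq a}c_{ab}u_b\Big\rangle\le\rho\norm x^2
\end{align}
for \emph{all} vectors $u_{i,t}$, with $x$ and $v_a$ given by \eqref{eq:xv}. After taking a Schur complement, this is a linear matrix inequality. Put $\Lambda_{i,t}=\sum_{s\le t}\lambda_{i,s}$. The certificate is \emph{regular} if $\lambda_a>0$ and $c_{aa}<\Lambda_a/\ell_i$ for every event $a=(i,t)$.

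\begin{algorithm}[H]
\caption{Decentralized method generated by a certificate}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A regular certificate; $g_{i,-1}=0$ for all $i$.
\FOR{$t=0,\dots,T$, at each node $i$, with $a=(i,t)$}
\STATE\label{step:local} Solve $\Lambda_ay_a=\sum_{b\prec a}c_{ab}u_b+c_{aa}\big(\nabla h_i(y_a)-g_{i,t-1}\big)$ for $y_a$.
\STATE Set $g_{i,t}=\nabla h_i(y_a)$ and $u_a=g_{i,t}-g_{i,t-1}$.
\STATE If $t<T$, send all known vectors $u_b$ to the current neighbors.
\ENDFOR
\STATE Node $1$ outputs $\hat x=\sum_b\gamma_bu_b$.
\end{algorithmic}
\end{algorithm}

The equation in line \ref{step:local} has the form $y-\theta\nabla h_i(y)=z$, where $z$ is known and $\theta=c_{aa}/\Lambda_a<1/\ell_i$. Its unique solution minimizes the smooth strongly convex function $\frac12\norm{y-z}^2-\theta h_i(y)$. Finding it requires no communication.

\subsection{Exact complexity}

\begin{theorem}\label{th:main}
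Under Assumption \ref{as:f}, for every network and every $T$,
\begin{align*}
\cE_T^2=\Theta_T.
\end{align*}
For each $\rho>\Theta_T$ there is a regular certificate with this $\rho$, and Algorithm \ref{alg:main} then gives $\norm{\hat x-x^*}^2\le\rho\norm{x^*}^2$. At the cost of an arbitrarily small increase of $\rho$, line \ref{step:local} can be replaced by a fixed number of local gradient steps.
\end{theorem}

The proof is in Appendix \ref{app:main}. Two consequences are immediate. Adaptive step sizes, proximal oracles and dual oracles give no gain in worst-case communication over gradient methods with fixed coefficients. Moreover, for fixed $\ell_i$, the $\mu_i$ matter only through their sum. The averaging of strong convexity constants in \cite{rogozin} is therefore lossless on every network.

The approach extends to limited local computation. A \emph{schedule} gives node $i$ gradient evaluations $(i,0)\prec\dots\prec(i,N_i-1)$, where $N_i\ge1$, and extends these chains to an arbitrary partial order. Evaluation $a$ is made at a point in the span of the gradients with indices $b\prec a$. The output lies in the span of all the gradients. Let $\cE'$ be the minimax error of such methods. Define $\Theta'(\ell)$ as in \eqref{eq:sdp}, with vectors $u_{i,0},\dots,u_{i,N_i}$ and three changes: \eqref{eq:b} is imposed only for $b\prec a$, \eqref{eq:c} is imposed for all evaluations, and the left side of \eqref{eq:d} becomes $\sum_{s>t}\norm{u_{i,s}}^2$.

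\begin{theorem}\label{th:grad}
Under Assumption \ref{as:f}, every schedule satisfies $\Theta'(\ell/2)\le(\cE')^2\le\Theta'(2\ell)$.
\end{theorem}

The proof is in Appendix \ref{app:grad}.

\subsection{Explicit rates}

The delay from $j$ to $i$ is \emph{at most $D$} if $(j,s)\preceq(i,s+\lfloor D\rfloor)$ whenever both are events. It is \emph{at least $D$} if $(j,s)\preceq(i,t)$ implies $t-s\ge D$. A \emph{metric tree} is a finite tree whose edges are segments of positive length. Its points include the interior points of edges.

\begin{theorem}\label{th:tree}
Let Assumption \ref{as:f} hold.
\begin{enumerate}
\item Suppose that for $i\ne j$ the delay from $j$ to $i$ is at most $r_i+r_j$, where all $r_i\ge0$. Let $r=\max_ir_i$, and let $\omega>0$ solve $\sum_i\ell_i\sinh^2(\omega r_i)=m$. Then
\begin{align*}
\cE_T\le3\kappa_g(1+\omega T)\,e^{-\omega(T-2r)}.
\end{align*}
One method achieves this bound on all networks with these delays.
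\item Let the nodes of a set $S$ be assigned points $p_i$ of a metric tree, not all equal. Suppose that for $i,j\in S$ the delay from $j$ to $i$ is at least $\dist(p_i,p_j)$. Let $\omega>0$ solve
\begin{align}\label{eq:rate}
\min_p\sum_{i\in S}\ell_i\sinh^2\big(\omega\dist(p,p_i)\big)=m,
\end{align}
where $p$ ranges over the tree. Let $r$ be the largest distance from the minimizer to a point $p_i$. Then
\begin{align*}
\cE_T\ge e^{-\omega(T+2r)}.
\end{align*}
\end{enumerate}
In particular, if the delays between all nodes equal their distances in a metric tree, then $\lim_{T\to\infty}\cE_T^{1/T}=e^{-\omega}$, where $\omega$ solves \eqref{eq:rate} with $S=\{1,\dots,n\}$.
\end{theorem}

The left side of \eqref{eq:rate} increases continuously from $0$ to $\infty$, so the root is unique. The last claim follows by applying part 1 with $r_i=\dist(p,p_i)$ for the minimizing $p$.

The quantity $1/\omega$ is the number of rounds per unit of $\ln(1/\eps)$. Since $y\le\sinh y\le ye^y$ and $(1-y)e^y\le1$ for $y\ge0$, the root in part 1 satisfies
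\begin{align}\label{eq:inertia}
\Big(\frac1m\sum_i\ell_ir_i^2\Big)^{1/2}\le\frac1\omega\le\Big(\frac1m\sum_i\ell_ir_i^2\Big)^{1/2}+r.
\end{align}
So the leading term contains a weighted root mean square of the delays. The largest delay enters only additively.

Now fix a connected undirected graph with distances $D_{ij}$ and diameter $D$. With $\pi_i=\ell_i/\sum_j\ell_j$, put
\begin{align*}
\Var_k=\max\Big\{\sum_i\pi_i\Big\|\phi_i-\sum_j\pi_j\phi_j\Big\|^2:\ \phi_i\in\R^k,\ \norm{\phi_i-\phi_j}\le D_{ij}\Big\}.
\end{align*}
For uniform weights, $\Var_1$ is the spread constant of \cite{abs}, and $\Var_n$ is the value of maximum variance unfolding \cite{sbxd}. We have $\Var_n=O(\Var_1\log n)$. To see this, embed the points in $O(\log n)$ dimensions with distortion $2$ \cite{jl} and keep the coordinate of largest variance.

\begin{theorem}\label{th:graph}
Under Assumption \ref{as:f}, on a fixed connected undirected graph,
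\begin{align*}
\sqrt{(\kappa_g-1)\Var_1}\le\liminf_{T\to\infty}\frac{T}{\ln(1/\cE_T)}\le\limsup_{T\to\infty}\frac{T}{\ln(1/\cE_T)}\le\sqrt{(\kappa_g-1)\Var_n}+5D.
\end{align*}
\end{theorem}

Theorems \ref{th:tree} and \ref{th:graph} are proved in Appendix \ref{app:rates}.

\section{Examples}

\paragraph{Time-varying networks with bounded delay.} Suppose that all delays are at most an integer $D$. Theorem \ref{th:tree} with $r_i=D/2$ gives the rate
\begin{align}\label{eq:cheb}
e^{-\omega}=\Big(\frac{\sqrt{\kappa_g}-1}{\sqrt{\kappa_g}+1}\Big)^{1/D}.
\end{align}
No better rate holds in terms of $D$ and $\kappa_g$ alone. For $D\ge2$, take the star of \cite{kovalev}, whose center cycles through $D-1$ relay nodes. A message can leave a relay for the other nodes only when that relay is the center again. So all delays are at most $D$, and delays between non-relays equal $D$. Give the non-relays equal $\ell_i$, and apply part 2 to them, using a star with edges of length $D/2$. The resulting rate tends to \eqref{eq:cheb} as the share of the relays in $\sum_i\ell_i$ tends to zero.

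The complete graph has the metric of a star with edges of length $1/2$. Hence \eqref{eq:cheb} with $D=1$ is its exact rate whenever no $\ell_i$ exceeds the sum of the others.

\paragraph{The path.} On a path of $n$ nodes with equal constants and $\kappa=L/\mu$, equation \eqref{eq:rate} reads
\begin{align*}
\frac{\sinh(n\omega)}{n\sinh\omega}=\frac{\kappa+1}{\kappa-1}.
\end{align*}
This is the exact rate on the graph behind the lower bound of \cite{scaman}. As $\kappa\to\infty$, it gives $1/\omega\sim\sqrt{\kappa(n^2-1)/12}$.

\paragraph{The position of the stiff nodes.} On the same path, let all $\mu_i=1$. Let two nodes have $\ell_i=\ell\ge n^3$ and the others $\ell_i=1$. By \eqref{eq:inertia}, $1/\omega=\Theta(\sqrt{\kappa_g})$ if the two nodes are adjacent, and $1/\omega=\Theta(n\sqrt{\kappa_g})$ if they are the endpoints. The parameters $\kappa_g$, $\kappa_l$ and $\chi$ are the same in both cases.

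\paragraph{Grids and hypercubes.} Take equal constants on a product of paths with $k_1,\dots,k_s$ nodes. The sum of the coordinates has variance $\sum_j(k_j^2-1)/12$. This number also bounds $\Var_n$, because variance is subadditive over independent coordinates. Both sides of Theorem \ref{th:graph} are therefore asymptotic to $\big(\kappa\sum_j(k_j^2-1)/12\big)^{1/2}$ as $\kappa\to\infty$.

\section{Conclusion}

The communication complexity of smooth strongly convex optimization on any time-varying network is the value of one semidefinite program. Strong convexity constants can be pooled over the network without loss. Smoothness constants must be weighted by the positions of their nodes.

Several questions remain. We do not know whether the gap in Theorem \ref{th:grad} can be closed, or whether $\Var_1$ determines the leading term on every graph up to a universal constant. It is also open whether the rates of Theorem \ref{th:tree} can be attained with a bounded number of vectors per message.

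\begin{thebibliography}{99}\small
\bibitem{rogozin} A. Rogozin, V. Lukoshkin, A. Gasnikov, D. Kovalev, E. Shulgin. Towards accelerated rates for distributed optimization over time-varying networks. arXiv:2009.11069, 2020.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{arjevani} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{kovalev} D. Kovalev, E. Gasanov, A. Gasnikov, P. Richt\'arik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. \emph{NeurIPS}, 2021.
\bibitem{lilin} H. Li, Z. Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. \emph{J. Mach. Learn. Res.} 25, 2024.
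\bibitem{wave} D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.
\bibitem{mudag} H. Ye, L. Luo, Z. Zhou, T. Zhang. Multi-consensus decentralized accelerated gradient descent. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{kkry} D. Kovalev, A. Kupavskii, A. Rogozin, D. Yarmoshik. On the complexity of decentralized optimization via global function parameters. \emph{Uspekhi Mat. Nauk} 81(3), 2026.
\bibitem{yarmoshik} D. Yarmoshik, M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
\bibitem{chen} Z. Chen, Z. Wang, Y. Wang. Accelerating optimization and machine learning through decentralization. arXiv:2604.19518, 2026.
\bibitem{giselsson} P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control} 62, 2017.
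\bibitem{fedsplit} R. Pathak, M. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. \emph{NeurIPS}, 2020.
\bibitem{drori} Y. Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity} 39, 2017.
\bibitem{dt22} Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity} 68, 2022.
\bibitem{item} A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Math. Program.} 199, 2023.
\bibitem{optista} U. Jang, S. Das Gupta, E. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv preprint, 2023.
\bibitem{pep} Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Math. Program.} 145, 2014.
\bibitem{thg} A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.} 161, 2017.
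\bibitem{dt20} Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. \emph{Math. Program.} 184, 2020.
\bibitem{spgm} B. Grimmer, K. Shu, A. L. Wang. Beyond minimax optimality: a subgame perfect gradient method. arXiv preprint, 2024.
\bibitem{svl} A. Sundararajan, B. Van Scoy, L. Lessard. Analysis and design of first-order distributed optimization algorithms over time-varying graphs. \emph{IEEE Trans. Control Netw. Syst.} 7, 2020.
\bibitem{colla} S. Colla, J. Hendrickx. Automatic performance estimation for decentralized optimization. \emph{IEEE Trans. Automat. Control} 68, 2023.
\bibitem{abs} N. Alon, R. Boppana, J. Spencer. An asymptotic isoperimetric inequality. \emph{Geom. Funct. Anal.} 8, 1998.
\bibitem{sbxd} J. Sun, S. Boyd, L. Xiao, P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. \emph{SIAM Rev.} 48, 2006.
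\bibitem{jl} W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem{vb} L. Vandenberghe, S. Boyd. Semidefinite programming. \emph{SIAM Rev.} 38, 1996.
\bibitem{nesterov} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{ct} J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
\bibitem{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:main}

\subsection{Existence of certificates}

\begin{lemma}\label{lem:cert}
For every $\rho>\Theta_T$ there is a regular certificate with this $\rho$.
\end{lemma}

\begin{proof}
Under \eqref{eq:b} the vectors of one node are pairwise orthogonal. So we may replace \eqref{eq:d} by the constraints $q_a\ge0$.

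\emph{Strict feasibility.} Take orthonormal vectors $w$ and $e_{i,t}$, $0\le t\le T+2$, and read node indices modulo $n$. With $C=2+m/\min_i\ell_i$ and a small $\delta>0$, put
\begin{align}\label{eq:slater}
u_{i,t}=\delta^te_{i,t}-C\delta^{t+1}e_{i+1,t+1}.
\end{align}
These vectors and $w$ are linearly independent, and \eqref{eq:c} holds. The only non-orthogonal pairs of distinct vectors are $u_{i,t},u_{i+1,t+1}$. Since $(i,t)\not\preceq(i+1,t)$ by \eqref{eq:order}, condition \eqref{eq:b} holds. For $t\ge1$,
\begin{align*}
m\ip{u_{i,t},x}=\delta^{2t}\big(C-1+O(\delta^2)\big),\qquad\norm{u_{i,t}}^2=\delta^{2t}\big(1+O(\delta^2)\big).
\end{align*}
As $\ell_i(C-1)>m$, all $q_a$ are positive for small $\delta$. Rescaling gives $\norm x<1$.

\emph{Duality.} A semidefinite program with a strictly feasible point and a finite value has no duality gap, and its dual optimum is attained \cite{vb}. Hence there are multipliers $\rho_0\ge0$, $\lambda_a\ge0$, $c_{ab}$, $\gamma_b$ such that, for all vectors,
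\begin{align*}
2\Big\langle w,x-\sum_b\gamma_bu_b\Big\rangle-\norm w^2+\sum_a\lambda_aq_a-\sum_a\sum_{b\preceq a}c_{ab}\ip{u_{a^+},u_b}-\rho_0\norm x^2\le\Theta_T-\rho_0.
\end{align*}
The left side is a quadratic form. It is bounded above, so it is nonpositive. It vanishes at zero, so $\rho_0\le\Theta_T$. The choice $w=x-\sum_b\gamma_bu_b$ yields \eqref{eq:cert} with $\rho=\Theta_T$.

\emph{Regularity.} Every certificate has $c_{aa}\le\Lambda_a/\ell_i$ for $a=(i,t)$. To see this, let $u_a$ be a unit vector, $u_{a^+}=-u_a$, and all other vectors zero. Then $x=0$, $q_{i,s}=-1/\ell_i$ for $s\le t$, and all other $q$'s vanish. So \eqref{eq:cert} implies $-\Lambda_a/\ell_i+c_{aa}\le0$.

On the other hand, $q_{i,t}\le\frac{\ell_i}2\norm x^2$ for all vectors. Hence $\lambda\equiv1$, $c=0$, $\gamma=0$ is a regular certificate for a large enough $\rho$. Certificates form a convex set. Mixing the optimal certificate with a small multiple of this one gives regular certificates with $\rho$ arbitrarily close to $\Theta_T$. Increasing $\rho$ preserves \eqref{eq:cert}.
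\end{proof}

\subsection{Guarantee of the method}

\begin{lemma}\label{lem:guarantee}
Algorithm \ref{alg:main} gives $\norm{\hat x-x^*}^2\le\rho\norm{x^*}^2$.
\end{lemma}

\begin{proof}
Let $h$ be convex and $\ell$-smooth, with gradients $g,g'$ at $y,y'$. Then $h(y)\ge h(y')+\ip{g',y-y'}+\frac1{2\ell}\norm{g-g'}^2$ \cite[Theorem 2.1.5]{nesterov}. In terms of $\psi(y)=\ip{\nabla h(y),y}-h(y)$, this reads
\begin{align}\label{eq:interp}
\psi(y')-\psi(y)\ge\ip{y,g'-g}+\frac1{2\ell}\norm{g'-g}^2.
\end{align}
Complete the vectors computed by the algorithm with $u_{i,T+1}=\nabla h_i(x^*)-g_{i,T}$. Then $x=x^*$ by \eqref{eq:opt}, and $v_{i,t}=\nabla h_i(x^*)-g_{i,t}$. Sum \eqref{eq:interp} for $h_i$ along the cycle
\begin{align*}
y_{i,t}\to y_{i,t+1}\to\dots\to y_{i,T}\to x^*\to y_{i,t}.
\end{align*}
The values of $\psi$ cancel, which leaves $q_{i,t}\ge\sum_{s=t}^T\ip{y_{i,s},u_{i,s+1}}$. Multiply by $\lambda_{i,t}$ and sum over all events. By line \ref{step:local},
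\begin{align*}
\sum_a\lambda_aq_a\ge\sum_a\ip{u_{a^+},\Lambda_ay_a}=\sum_a\Big\langle u_{a^+},\sum_{b\preceq a}c_{ab}u_b\Big\rangle.
\end{align*}
The claim now follows from \eqref{eq:cert}.
\end{proof}

\subsection{Local steps}

Replace line \ref{step:local} by $N$ steps of gradient descent on $\frac12\norm{y-z}^2-\theta h_i(y)$, started at $0$. The step size is the inverse of the smoothness constant. This gives a span method. Denote its output by $\hat x_N$.

\begin{lemma}\label{lem:local}
There are $C$ and $\zeta<1$, depending only on the certificate and the constants $(L_i,\mu_i)$, such that $\norm{\hat x_N-\hat x}\le C\zeta^N\norm{x^*}$.
\end{lemma}

\begin{proof}
The individual gradients $\nabla h_j(0)$ are not bounded in terms of $\norm{x^*}$, so we first show that only their sum matters. Let $\sum_jp_j=0$, and add $sp_j$ to each $u_{j,0}$ in \eqref{eq:cert}. This changes none of $x$, $q_a$, $u_{a^+}$. The left side is a polynomial in $s\in\R$ that is bounded above. Its quadratic coefficient $\|\sum_j\gamma_{(j,0)}p_j\|^2$ must vanish, and then so must its linear coefficient, for all values of the $u_{a^+}$. Treating absent coefficients as zero, we get
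\begin{align*}
\sum_j\gamma_{(j,0)}p_j=0,\qquad\sum_jc_{a,(j,0)}p_j=0\quad\text{for all }a.
\end{align*}
Replacing each $h_j$ by $h_j+\ip{p_j,\cdot}$ therefore changes neither $x^*$ nor any iterate of the exact or the inexact method. Take $p_j=\nabla f(0)-\nabla h_j(0)$. We may thus assume that $\norm{\nabla h_j(0)}=\norm{\nabla f(0)}\le\max_iL_i\norm{x^*}$ for all $j$.

The solution of a local equation is a Lipschitz function of $z$, and its norm is $O(\norm z+\norm{\nabla h_i(0)})$. The vector $z$ is a Lipschitz function of the earlier points. Gradient descent contracts the distance to the solution by a factor $\zeta<1$ per step. By induction over the finitely many events, all points have norm $O(\norm{x^*})$, and the two runs differ by $O(\zeta^N\norm{x^*})$.
\end{proof}

\subsection{Putting the proof together}

Lemmas \ref{lem:cert}--\ref{lem:local} give $\cE_T\le\sqrt\rho+C\zeta^N$ for every $\rho>\Theta_T$ and every $N$. Let $N\to\infty$ and then $\rho\to\Theta_T$. Lemma \ref{lem:lower} gives the reverse inequality.\qed

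\section{Proof of Theorem \ref{th:grad}}\label{app:grad}

\emph{Upper bound.} Delete the term $\norm{v_a}^2$ from \eqref{eq:q}. The inequalities $q_a\ge0$ are then those of $\Theta'(2\ell)$. A strictly feasible point is given by \eqref{eq:slater} with $e_{i,t+1}$ in place of $e_{i+1,t+1}$, because consecutive vectors of a node need not be orthogonal now. Also $q_{i,t}\le\frac12N_i\ell_i\norm x^2$. As in Lemma \ref{lem:cert}, every $\rho>\Theta'(2\ell)$ admits a certificate with all $\lambda_a>0$. It has no coefficients $c_{aa}$. Thus line \ref{step:local} is explicit, and each $a$ costs one gradient. The proof of Lemma \ref{lem:guarantee} still applies, since $q_a$ has only increased.

\emph{Lower bound.} Take a feasible point of $\Theta'(\ell/2)$. Write $g_i(\alpha)=\sum_t\alpha_tu_{i,t}$ and define
\begin{align*}
h_i(y)=\max_{1=\alpha_0\ge\dots\ge\alpha_{N_i}\ge0}\Big\{\ip{g_i(\alpha),y}-\frac1{\ell_i}\sum_t\alpha_t^2\norm{u_{i,t}}^2\Big\}.
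\end{align*}
Let $\alpha,\alpha'$ be maximizers at $y,y'$. Adding their optimality conditions gives the first inequality in
\begin{align*}
\ip{g_i(\alpha)-g_i(\alpha'),y-y'}\ge\frac2{\ell_i}\sum_t(\alpha_t-\alpha_t')^2\norm{u_{i,t}}^2\ge\frac1{\ell_i}\norm{g_i(\alpha)-g_i(\alpha')}^2.
\end{align*}
The second holds because the vectors $u_{i,t}$ with $t$ of the same parity are orthogonal. So $h_i$ is convex and $\ell_i$-smooth, with $\nabla h_i(y)=g_i(\alpha)$.

The vertices of the domain of $\alpha$ have the form $(1,\dots,1,0,\dots,0)$. At $y=x$ and $\alpha\equiv1$, the derivative towards such a vertex is $-\sum_{s>t}\big(\ip{u_{i,s},x}-\frac2{\ell_i}\norm{u_{i,s}}^2\big)\le0$. Hence $\nabla h_i(x)=\sum_tu_{i,t}$ and $x^*=x$.

If $y\in\spn\{u_b:b\prec(i,t)\}$, then $y\perp u_{i,s}$ for $s>t$. So some maximizer has $\alpha_s=0$ for $s>t$. By induction, the gradient obtained at evaluation $a$ lies in $\spn\{u_b:b\preceq a\}$. The output is thus orthogonal to $w$, and \eqref{eq:obj} concludes the proof.\qed

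\section{Proofs of Theorems \ref{th:tree} and \ref{th:graph}}\label{app:rates}

\subsection{Time operators}

The upper bounds use exponential weights, in the manner of the Combes--Thomas estimate \cite{ct}. Fix a feasible point of \eqref{eq:sdp} in a finite-dimensional space $\cH$. By Theorem \ref{th:main} and \eqref{eq:obj}, it suffices to bound $\dist(x,V_{1,T})$.

Put $V_{i,t}=\{0\}$ for $t<0$ and $V_{i,t}=\cH$ for $t>T$. Let $\mT_i$ be the symmetric operator that equals $t$ on $V_{i,t}\cap V_{i,t-1}^\perp$. It records when node $i$ learns each direction. Call two symmetric operators \emph{$r$-close} if an eigenvector of one is orthogonal to an eigenvector of the other whenever their eigenvalues differ by more than $r$.

\begin{lemma}\label{lem:bern}
Let $\mT,\mT'$ be $r$-close and $F(\zeta)=e^{\zeta\mT}e^{-\zeta\mT'}$. For $\beta\ge0$,
\begin{align*}
\norm{F(\pm\beta)}\le e^{\beta r},\qquad\norm{F(\beta)-F(-\beta)}\le2\sinh(\beta r).
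\end{align*}
\end{lemma}

\begin{proof}
For unit vectors $y,y'$, the function $p(\theta)=\ip{F(\mathrm i\theta)y,y'}$ is a finite sum of exponentials with frequencies in $[-r,r]$. For real $\theta$ the operator $F(\mathrm i\theta)$ is unitary, so $|p|\le1$. Bernstein's inequality states that $\sup_\R|p'|\le r\sup_\R|p|$ for such sums \cite[Chapter 11]{boas}. Iterating it gives $\|F^{(k)}(0)\|\le r^k$. Both bounds follow from the Taylor series of $F$.
\end{proof}

\begin{lemma}\label{lem:weight}
Let $\beta\ge0$, $B_i=e^{\beta\mT_i}$ and $u_0=\sum_iu_{i,0}$. Then $\norm{u_0}\le m\kappa_g$, and for all $z\in\cH$,
\begin{align*}
m\ip{x,z}+\ip{u_0,z}\le\sum_i\frac{\ell_i}4\norm{B_ix-B_i^{-1}z}^2.
\end{align*}
\end{lemma}

\begin{proof}
Put $v_i=v_{i,0}$, so that $mx+u_0=-\sum_iv_i$. By \eqref{eq:a} and \eqref{eq:d}, $\norm{v_i}\le\ell_i$. This gives the first claim.

Let $Q_{i,t}$ be the projection onto $V_{i,t}^\perp$. By \eqref{eq:split}, $Q_{i,t}v_i=v_{i,t}$ for $0\le t\le T$. So \eqref{eq:d} says that $\ip{Q_{i,t}v_i,x-v_i/\ell_i}\ge0$. Since
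\begin{align*}
B_i^2v_i=Q_{i,0}v_i+\sum_{t=0}^T\big(e^{2\beta(t+1)}-e^{2\beta t}\big)Q_{i,t}v_i,
\end{align*}
we get $\ip{B_i^2v_i,x-v_i/\ell_i}\ge0$. Therefore
\begin{align*}
-\ip{v_i,z}\le\ip{B_iv_i,B_ix-B_i^{-1}z}-\frac{\norm{B_iv_i}^2}{\ell_i}\le\frac{\ell_i}4\norm{B_ix-B_i^{-1}z}^2.
\end{align*}
Summing over $i$ gives the second claim.
\end{proof}

\subsection{Upper bound in Theorem \ref{th:tree}}

For real $s$ put $W_s=\sum_jV_{j,\lfloor s-r_j\rfloor}$. This is the knowledge at time $s$ of an imaginary center at distance $r_j$ from each node $j$. Let $\mT_*$ be the symmetric operator whose eigenvectors with eigenvalue at most $s$ span $W_s$. We have
\begin{align*}
V_{i,t}\subseteq W_{t+r_i},\qquad W_s\subseteq V_{i,\lfloor s+r_i\rfloor}.
\end{align*}
The first inclusion holds by definition. The second follows from the delay bound and $\lfloor s-r_j\rfloor+\lfloor r_i+r_j\rfloor\le\lfloor s+r_i\rfloor$. Hence $\mT_i$ and $\mT_*$ are $r_i$-close. Also $u_0\in W_r$ and $W_{T-r}\subseteq V_{1,T}$.

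Let $\eta=1/(1+\omega T)$ and $\beta=(1-\eta)\omega$. By convexity, $\sum_i\ell_i\sinh^2(\beta r_i)\le(1-\eta)m$. Put $\xi=e^{\beta\mT_*}x$ and $z=e^{\beta\mT_*}\xi$. Lemma \ref{lem:bern} gives
\begin{align*}
\norm{B_ix-B_i^{-1}z}=\norm{\big(e^{\beta\mT_i}e^{-\beta\mT_*}-e^{-\beta\mT_i}e^{\beta\mT_*}\big)\xi}\le2\sinh(\beta r_i)\norm\xi.
\end{align*}
By Lemma \ref{lem:weight},
\begin{align*}
m\norm\xi^2-e^{\beta r}m\kappa_g\norm\xi\le(1-\eta)m\norm\xi^2,
\end{align*}
so $\norm\xi\le\kappa_ge^{\beta r}/\eta$. Consequently
\begin{align*}
\dist(x,V_{1,T})\le\dist(x,W_{T-r})\le e^{-\beta(T-r)}\norm\xi\le\frac{\kappa_g}\eta e^{-\beta(T-2r)}\le e\,\kappa_g(1+\omega T)e^{-\omega(T-2r)}.
\end{align*}
Finally, apply this bound to the smallest order that satisfies \eqref{eq:order} and the delay assumption. As $e<3$, Theorem \ref{th:main} gives a method for that order with the stated guarantee. It can be run on every network with these delays.\qed

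\subsection{Lower bound in Theorem \ref{th:tree}}

We construct a feasible point of \eqref{eq:sdp}. Let $p$ be the minimizer in \eqref{eq:rate}, and let $r_i=\dist(p,p_i)$ for $i\in S$. A \emph{branch} is a component of the tree minus $p$ that contains some $p_i$. Give a branch $A$ the weight $\sigma_A=\sum_{p_i\in A}\ell_i\sinh(2\omega r_i)$.

Moving $p$ into a branch cannot decrease the sum in \eqref{eq:rate}. So no weight exceeds the sum of the others, and the weights are the side lengths of a closed, possibly degenerate, planar polygon. Let $\vartheta_A$ be the direction of side $A$, and for $p_i\in A$ put
\begin{align*}
J_i=\begin{pmatrix}\cos\vartheta_A&\sin\vartheta_A\\ \sin\vartheta_A&-\cos\vartheta_A\end{pmatrix},\qquad P_i^\pm=\frac{I\pm J_i}2.
\end{align*}
If $p_i=p$, use any angle. The $P_i^\pm$ are complementary orthogonal projections of rank one, and
\begin{align}\label{eq:balance}
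\sum_{i\in S}\ell_i\sinh(2\omega r_i)J_i=0.
\end{align}

Let $\cH$ be the space of square integrable functions from $[-r,\infty)$ to $\R^{2\times2}$, with the Frobenius inner product on values. Put $x(s)=c_0e^{-\omega s}I$, with $c_0$ chosen so that $\norm x=1$. For $i\in S$ define
\begin{align*}
x_i=\big(e^{-2\omega r_i}P_i^++e^{2\omega r_i}P_i^-\big)x=\big(\cosh(2\omega r_i)I-\sinh(2\omega r_i)J_i\big)x,\qquad g_i=\frac{\ell_i}2(x-x_i).
\end{align*}
By \eqref{eq:balance} and \eqref{eq:rate}, $\sum_{i\in S}g_i=-\sum_{i\in S}\ell_i\sinh^2(\omega r_i)\,x=-mx$.

Define orthogonal projections on $\cH$ by
\begin{align*}
(R_{i,t}y)(s)=\mathbf 1[s\le t-r_i]\,P_i^+y(s)+\mathbf 1[s\le t+r_i]\,P_i^-y(s).
\end{align*}
If $t-t'\ge\dist(p_i,p_j)$, then the range of $R_{j,t'}$ lies in that of $R_{i,t}$. For points in the same branch this follows from $J_i=J_j$ and $|r_i-r_j|\le\dist(p_i,p_j)$. Otherwise $\dist(p_i,p_j)=r_i+r_j$, so $t'+r_j\le t-r_i$.

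Put $R_{i,-1}=0$, and redefine $R_{i,T+1}$ to be the identity. Let $u_{i,t}=(R_{i,t}-R_{i,t-1})g_i$ for $i\in S$, and $u_{i,t}=0$ for $i\notin S$. Then $x$ agrees with \eqref{eq:xv}. Condition \eqref{eq:b} follows from the inclusion of ranges and the delay assumption.

To check \eqref{eq:d}, let $i\in S$, $0\le t\le T$ and $Q=I-R_{i,t}$. Then $v_{i,t}=Qg_i$ and
\begin{align*}
\ell_i\ip{v_{i,t},x}-\norm{v_{i,t}}^2=\frac{\ell_i^2}4\big(\norm{Qx}^2-\norm{Qx_i}^2\big).
\end{align*}
Since $t-r_i\ge-r$, integration gives
\begin{align*}
\norm{Qx}^2&=\frac{c_0^2}{2\omega}\big(e^{-2\omega(t-r_i)}+e^{-2\omega(t+r_i)}\big),\\
\norm{Qx_i}^2&=\frac{c_0^2}{2\omega}\big(e^{-4\omega r_i}e^{-2\omega(t-r_i)}+e^{4\omega r_i}e^{-2\omega(t+r_i)}\big).
\end{align*}
These numbers coincide, so \eqref{eq:d} holds with equality.

For $t\le T$, each $u_{i,t}$ vanishes on $s>T+r$. Hence $w=\mathbf 1[s>T+r]\,x$ satisfies \eqref{eq:c}. The objective equals $\norm w^2=e^{-2\omega(T+2r)}$. Lemma \ref{lem:lower}, applied in the span of these finitely many vectors, completes the proof.\qed

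\subsection{Proof of Theorem \ref{th:graph}}

For the lower bound, apply part 2 of Theorem \ref{th:tree} to a segment of the real line, with points $p_i=\phi_i$ that attain $\Var_1$. Since $\sinh y\ge y$, equation \eqref{eq:rate} gives $\omega^2(\kappa_g-1)\Var_1\le1$.

For the upper bound, put $\nu=\sqrt{(\kappa_g-1)\Var_n}$, $\beta=1/(\nu+5D)$ and $K=e^{\beta D}$. Then
\begin{align}\label{eq:small}
\nu\beta K^5=(1-5\beta D)e^{5\beta D}<1.
\end{align}
The operators $\mT_i,\mT_j$ are $D_{ij}$-close. By Lemma \ref{lem:bern}, all $B_iB_j^{-1}$ and $B_i^{-1}B_j$ have norm at most $K$. With $\xi=B_1x$ this gives $\norm\xi/K\le\norm{B_jx}\le K\norm\xi$. Put $\phi_i=B_1^{-1}B_i^2x$. Then
\begin{align*}
\norm{\phi_i-\phi_j}=\norm{B_1^{-1}B_i\big(B_iB_j^{-1}-B_i^{-1}B_j\big)B_jx}\le2K^2\sinh(\beta D_{ij})\norm\xi\le2\beta K^3\norm\xi D_{ij}.
\end{align*}
Take $z=\sum_j\pi_jB_j^2x$. Since $B_ix-B_i^{-1}z=B_i^{-1}B_1\big(\phi_i-\sum_j\pi_j\phi_j\big)$, the definition of $\Var_n$ gives
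\begin{align*}
\sum_i\frac{\ell_i}4\norm{B_ix-B_i^{-1}z}^2\le m\nu^2\beta^2K^8\norm\xi^2.
\end{align*}
Moreover $\ip{x,z}\ge K^{-2}\norm\xi^2$. Because $u_0\in V_{j,D}$ for every $j$, we also have $|\ip{u_0,z}|\le K^2m\kappa_g\norm\xi$. Lemma \ref{lem:weight} now yields
\begin{align*}
\big(1-\nu^2\beta^2K^{10}\big)\norm\xi\le K^4\kappa_g.
\end{align*}
By \eqref{eq:small}, $\norm\xi$ is bounded uniformly in $T$ and in the feasible point. Since $\dist(x,V_{1,T})\le e^{-\beta T}\norm\xi$, we conclude that $\cE_T=O(e^{-\beta T})$.\qed

\end{document}
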